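# Branching Particle Filters Track Heavy-Tailed Random Walks That the Bootstrap Filter Loses

Claude

*Autonomous unpublished manuscript*

**Abstract:** A symmetric random walk in $\mathbb R^d$, with step density comparable to $(1+|w|)^{-d-\alpha}$, is observed in Student noise of finite variance and filtered by particles that move like the signal. The bootstrap filter, with multinomial resampling at every step, is shown to converge uniformly in time if and only if $\alpha>2$. Kouritzin's branching filters, with any window $(1/r,r)$, $1\le r<\infty$, and a guard against extinction that changes at most one Bernoulli parameter per step, do so if and only if $\alpha>1$. For $1<\alpha\le2$, the branching error is polynomially small in the number of particles, uniformly in time, while a bootstrap filter of any size is lost for a fraction of time tending to one. For $\alpha>1$, $\alpha\ne2$, the exact order of the branching filter's recovery time from a large error is also found.

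**MSC 2020 subject classifications:** Primary 60G35, 65C35; secondary 62M20, 60J80.

**Keywords and phrases:** Bayesian Model Selection, Branching Process, Heavy Tails, Particle Filter, Resampling, Uniform Convergence.

## 1. Introduction

A filter estimates a hidden Markov signal $X$ from noisy observations $Y$, and in tracking it must do so indefinitely. We consider the random walk model in $\mathbb R^d$,
$$X_n=X_{n-1}+W_n,\qquad Y_n=X_{n-1}+V_n,\qquad n=1,2,\dots,$$
where $X_0$ and all the $W_n,V_n$ are independent. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. Throughout, $W_n$ has an even density $q$ and $V_n$ has a Student density $g$, with
$$q(w)\asymp\langle w\rangle^{-d-\alpha},\quad \alpha>0,\qquad\qquad g(v)\propto\langle v\rangle^{-\theta},\quad\theta=d+\nu,\quad\nu>2,\tag{1.1}$$
and $X_0$ has finite moments of all orders below $\alpha$. Filtering asks for the conditional law $\pi_n$ of $X_n$ given $Y_1,\dots,Y_n$. Model selection by Bayes factors asks for the marginal likelihood $\mathcal L_n=\prod_{k<n}\pi_k(g(Y_{k+1}-\cdot))$. The exact filter stays near the signal, since $X_n-Y_n=W_n-V_n$ has a fixed law. We ask which particle filters do the same.

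Kouritzin [16] introduced branching filters that decide separately for each particle whether to resample it, and proved limit theorems for them at a fixed time. In his heavy-tailed experiment, the bootstrap filter [12] made larger and longer excursions from the signal, and many additional particles did not close the gap. He attributed this to the caution of his resampling rule. We show that caution can decide whether the signal is tracked at all.

Resampling schemes are usually compared through their variances at a fixed time [3, 7, 11]. Time-uniform theory began with Del Moral and Guionnet [6], under strong mixing. Van Handel [18] identified tightness of the particles as the main obstacle on non-compact spaces and verified it for classes of geometrically ergodic signals. Whiteley [19] and Douc, Moulines and Olsson [9] control the asymptotic variance, in which the number of particles goes to infinity first. Heine and Crisan [13] treat non-ergodic signals using accurate observations and suitably designed samplers. Caffarel, Del Moral and de Montella [2] obtain uniform bounds when the free motion is stable, and divergence for an unstable linear motion; see also [1, 5]. Gerber [10] shows that large errors can occur infinitely often, which is compatible with uniform bounds in mean. Here the signal is not ergodic, the particles move by its own kernel, and the exact condition for uniform convergence depends on the resampling.

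Our main result, Theorem 3.1, gives the following picture. The branching filter is that of [16] with the extinction guard of Section 2.2.

| Steps of the signal | Bootstrap | Branching |
|---|---|---|
| $\alpha>2$ | converges uniformly in time | converges uniformly in time |
| $1<\alpha\le2$ | loses the signal for every $N$ | converges uniformly in time |
| $\alpha\le1$ | loses the signal for every $N$ | loses the signal for every $N$ |

The heuristic is as follows. Suppose that a jump of the signal leaves a particle cloud of width $\ell$ at distance $D$. The Student likelihood is almost flat there. Log-weights separate by about $\ell/D$ per step, and the cloud returns at speed $\ell^2/D$. Multinomial resampling merges lineages even under flat weights, a defect analyzed for weakly informative observations by Chopin, Singh, Soto and Vihola [4]. The bootstrap cloud therefore stays narrow, and its return takes about $D^a$ steps, where $a=\alpha\wedge2$. A branching cloud spreads until $\ell^a\cdot\ell/D\approx1$ and returns in $D^{2a/(1+a)}$ steps. Jumps of size $D$ occur at rate $D^{-\alpha}$, so the two thresholds are $2$ and $1$.

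The algorithms are given in Section 2 and the results in Section 3. Section 4 contains the two estimates behind the heuristic, and Section 5 turns them into recovery times and tightness. Loss of the signal is proved in Section 6 and uniform convergence in Section 7. The first appendix verifies the required properties of the branching filter. The second proves a forgetting estimate for the exact filter.

## 2. Algorithms

Every particle filter in this paper has the following form.

**Initialize:** $\mathbb X_0^1,\dots,\mathbb X_0^N$ are independent samples from $\pi_0$, $N_0=N$ and $p_0^j=1/N$.

**Repeat:** for $n=0,1,2,\dots$ do

1. Estimate $\pi_n$ by $\pi_n^N=\sum_{j\le N_n}p_n^j\delta_{\mathbb X_n^j}$.
2. Weight: form the probability measure $\hat\pi_n^N=\sum_j\hat p_n^j\delta_{\mathbb X_n^j}$, where $\hat p_n^j\propto p_n^j\,g(Y_{n+1}-\mathbb X_n^j)$.
3. Resample: replace the particles by $N_{n+1}\ge1$ copies of some of them, with positive weights $p_{n+1}^j$ summing to one. Call the resulting measure $\check\pi_n^N$. This step uses only $Y_1,\dots,Y_{n+1}$, the past of the particles and fresh random numbers.
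4. Evolve: obtain each $\mathbb X_{n+1}^j$ by adding an independent increment with density $q$ to the $j$th copy.

### 2.1. Bootstrap Algorithm

Step 3 draws $N$ independent samples from $\hat\pi_n^N$ and gives each the weight $1/N$.

### 2.2. Branching Filter

Fix $r\in[1,\infty)$ and put $w_i=N\hat p_n^i$. Call particle $i$ *outside* if $w_i\notin(1/r,r)$. Step 3 is now:

- (a) Set $b_i=w_i-\lfloor w_i\rfloor$ for each outside particle.
- (b) Guard: draw one index $I$ with law $\hat p_n$. If $I$ is outside, multiply $b_I$ by $(\lfloor w_I\rfloor+1)/w_I$.
- (c) Resampled case: replace each outside particle by $\lfloor w_i\rfloor$ copies, plus one more with probability $b_i$, independently. Each copy has weight $1$.
- (d) Non-resample case: keep every other particle, with weight $w_i$.
- (e) Normalize the weights.

**Remark 2.1.** *Without (b), this is the algorithm of [16, Section 2.4] with no extra particles and no smoothing variables. That algorithm can lose all its particles [16, Remark 2.5], so an infinite horizon calls for a guard. Step (b) is the usual size-biasing of a branching process (see [17]). It keeps particle $I$ alive and makes the normalized resampling unbiased.*

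### 2.3. Cautious Resampling

Let $\mathcal F_n$ be generated by the signal, the observations and the particle system up to time $n$. Write $E_n=E[\,\cdot\,|\mathcal F_n]$ and $\hat E_n=E[\,\cdot\,|\mathcal F_n,Y_{n+1}]$. The weight moved by an observation is
$$\Delta_n=\sum_j|\hat p_n^j-p_n^j|\le2 .$$

**Definition 2.1.** A filter is *unbiased* if $\hat E_n\check\pi_n^N=\hat\pi_n^N$. An unbiased filter is:

- *regular* if there is a constant $C_0$ such that, for all large $N$, there are $(\mathcal F_n,Y_{n+1})$-measurable $\epsilon_n\le C_0/N$ with
$$\sup_{|f|\le1}\hat E_n\big(\check\pi_n^Nf-\hat\pi_n^Nf\big)^2\le\epsilon_n,\qquad\hat E_n\sum_j(p_{n+1}^j)^2\le C_0/N;\tag{2.1}$$
- *cautious* if it is regular and, for all large $N$, there are $\mathcal F_n$-measurable $\Theta_n\in[0,C_0]$ with
$$\epsilon_n+\hat E_n\Theta_{n+1}\le\Theta_n+C_0\Delta_n;\tag{2.2}$$
- *balanced* if $\hat E_n[(\min_jp_{n+1}^j)^{-2}]$ is bounded by a constant depending only on $N$.

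These properties must hold for all initial positions of the particles.

Condition (2.2) says that the accumulated resampling variance is controlled by the accumulated change in the weights. The bootstrap filter is regular, with $\epsilon_n=1/N$, and balanced. The proof of the next result is in Appendix 1.

**Proposition 2.1.** *For every $r\in[1,\infty)$, the branching filter is cautious and balanced.*

**Remark 2.2.** *Stratified resampling [14] is also cautious and balanced. Its draws are independent, and the $j$th draw misses particle $j$ with probability at most $N\Delta_n$. One can therefore take $\epsilon_n=N^{-1}\wedge4\Delta_n$ and $\Theta_n=0$.*

## 3. Notation and Main Results

Let $K$ be the signal kernel. Put $\mathcal G_n=\mathcal F_n\vee\sigma(X,Y)$ and $\mathcal G_{-1}=\sigma(X,Y)$. Steps 3 and 4 have the same law given $\mathcal G_n$ as given $(\mathcal F_n,Y_{n+1})$. Hence unbiasedness and (2.1) apply, conditionally on $\mathcal G_n$, to test functions that depend on all of $(X,Y)$.

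Set $a=\alpha\wedge2$ and $u(t)=E[1\wedge|W_1|^2/t^2]$. For $t\ge1$,
$$u(t)\asymp t^{-a}\quad(\alpha\ne2),\qquad u(t)\asymp t^{-2}\log(2t)\quad(\alpha=2).\tag{3.1}$$
We write $\Xi$ for the difference of two independent increments. It is symmetric, with tails of the same order as $W_1$. Positive constants $c,C$ depend only on the model, on $C_0$ and on fixed exponents. Subscripts show any further dependence.

The error of a filter is
$$\mathcal E_n^N=\sup_fE|\pi_n^Nf-\pi_nf|\in[0,1],$$
where $f$ ranges over measurable $[0,1]$-valued functions of the state and the observation sequence. A filter *converges uniformly in time* if $\sup_n\mathcal E_n^N\to0$ as $N\to\infty$. For a given $N$, it *loses the signal* if
$$\lim_{n\to\infty}\frac1n\sum_{k<n}P\Big(\min_j|\mathbb X_k^j-X_k|\le R\Big)=0\quad\text{for every }R<\infty .$$

**Theorem 3.1.** *Assume (1.1).*

*(a) Suppose that $\alpha>1$ and the filter is cautious, or that $\alpha>2$ and the filter is regular. Then there are $C,\delta>0$ with $\sup_n\mathcal E_n^N\le CN^{-\delta}$ for all $N$.*

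*(b) If $\alpha\le2$, the bootstrap filter loses the signal for every $N$.*

*(c) If $\alpha\le1$, every filter for which $\hat E_nN_{n+1}$ is bounded by a constant loses the signal. This includes all balanced filters.*

Let $\mathcal L_n^N=\prod_{k<n}\pi_k^N(g(Y_{k+1}-\cdot))$ be the estimated marginal likelihood.

**Corollary 3.1.** *If a filter loses the signal, then $n^{-1}\sum_{k<n}\mathcal E_k^N\to1$, and $n^{-1}\log\mathcal L_n^N\to-\infty$ in probability. Under the conditions of Theorem 3.1(a), there is $\delta>0$ such that, for all large $N$,*
$$\sup_nn^{-1}E|\log\mathcal L_n^N-\log\mathcal L_n|\le CN^{-\delta}.$$

Thus, when $\alpha\le2$, a bootstrap Bayes factor with any fixed $N$ rejects the true model, with probability tending to one, in favor of any competitor whose log-likelihood per observation stays bounded below.

For $\gamma>1$, we measure the distance from the cloud to the signal by
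$$D_n=\big(\pi_n^N\langle\cdot-X_n\rangle^\gamma\big)^{1/\gamma}\ge1 .$$

**Theorem 3.2.** *Assume (1.1) with $\alpha>1$, $\alpha\ne2$. Let $\beta=2a/(1+a)$ and $\beta<\gamma<a$. Take $X_0=0$ and start all particles at a point of norm $D$. Let $\mathcal T(D)$ be the expected first time at which $D_n\le D_*$.*

*(a) For a cautious filter, with $D_*$ and $N$ large enough, $\mathcal T(D)\le CD^\beta$ for $D\ge1$.*

*(b) For a balanced filter, with any $D_*$ and $N$, $\mathcal T(D)\ge c_ND^\beta$ for large $D$.*

*(c) For the bootstrap filter, with any $D_*$ and $N$, $\mathcal T(D)\ge c_ND^a$ for large $D$.*

**Remark 3.1.** *For fixed large $N$, the branching filter thus has the best order of recovery among balanced filters. These include all unbiased schemes that return $N$ equally weighted particles. When $\alpha>2$, this order is $D^{4/3}$, against at least $D^2$ for the bootstrap filter.*

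**Remark 3.2.** *We do not claim that $\delta=1/2$. The experiment in [16] has a mean-reverting signal and Cauchy noise, so it motivates (1.1) but is not an instance of it.*

## 4. Drift and Spreading

In this section, $\alpha>1$ and $1<\gamma<\alpha\wedge\nu$. The first lemma shows that the weight moved by an observation brings a distant cloud closer.

**Lemma 4.1.** *For an unbiased filter, $E_nD_{n+1}^\gamma\le CD_n^\gamma$. Moreover, whenever $D_n$ exceeds a suitable constant,*
$$E_nD_{n+1}^\gamma\le D_n^\gamma\big(1-cE_n\Delta_n^2+Cu(D_n)\big).\tag{4.1}$$

*Proof.* **Set up:** For every $z$,
$$E\langle z+\Xi\rangle^\gamma\le\langle z\rangle^\gamma\big(1+Cu(\langle z\rangle)\big).$$
To see this, use Taylor's formula and symmetry on $\{|\Xi|\le\langle z\rangle/2\}$, and $\langle z+\Xi\rangle\le3|\Xi|$ on the complement. Write
$$\mu=\pi_n^N,\quad D=D_n,\quad e=\frac{|V_{n+1}|}D,\quad\rho=\frac{\langle\cdot-X_n\rangle}D,\quad s=\frac{\langle\cdot-Y_{n+1}\rangle}D,\quad G=s^{-\theta}.$$
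Then $\mu(\rho^\gamma)=1$, $|\rho-s|\le e$ and $\hat\mu:=\hat\pi_n^N=G\mu/\mu(G)$. By unbiasedness,
$$D^{-\gamma}\hat E_nD_{n+1}^\gamma\le\hat\mu(\rho^\gamma)+C\hat\mu\big(\rho^\gamma u(D\rho)\big).\tag{4.2}$$
Since $G$ decreases with $s$, we have $\hat\mu(s^\gamma)\le\mu(s^\gamma)$. Minkowski's inequality then gives $\hat\mu(\rho^\gamma)\le(1+2e)^\gamma$, which proves the first claim. It also shows that $\{e>1/4\}$ contributes at most $CD^{-\nu}\le Cu(D)$ to $E_n[D^{-\gamma}D_{n+1}^\gamma+\Delta_n^2]$. From now on, suppose that $e\le1/4$.

**Selection:** Pointwise,
$$(\rho^\gamma-1)(G-1)\le-c\,\frac{(G-1)^2}{G+1}+Ce^2 .$$
Indeed, if $|s-1|\le2e$, both factors on the left are $O(e)$. Otherwise they have opposite signs, and
$$|\rho^\gamma-1|\ge|s-1|/2\ge c|G-1|/(G+1).$$
Put $J=\mu\big((G-1)^2/(G+1)\big)/\mu(G)$. Jensen's inequality gives $\mu(G)\ge(1+e)^{-\theta}\ge c$, so
$$\hat\mu(\rho^\gamma)=1+\frac{\mu((\rho^\gamma-1)(G-1))}{\mu(G)}\le1-cJ+Ce^2 .\tag{4.3}$$
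By the Cauchy–Schwarz inequality,
$$\Delta_n^2\le\frac{4(\mu|G-1|)^2}{\mu(G)^2}\le4J\,\frac{\mu(G)+1}{\mu(G)}\le CJ.\tag{4.4}$$

**Evolution:** On $\{\rho\ge1/2\}$, we have $u(D\rho)\le4u(D)$. On $\{\rho<1/2\}$, we have $\rho^\gamma u(D\rho)\le C/D$, because $u(t)\le C/t$. On this second set $s<3/4$, so $G>2$ and $G\le6(G-1)^2/(G+1)$. Therefore
$$\hat\mu\big(\rho^\gamma u(D\rho)\big)\le Cu(D)+CJ/D .$$
For large $D$, the term $CJ/D$ is absorbed by $-cJ$ in (4.3). Now (4.1) follows from (4.2)–(4.4) and $E_ne^2\le CD^{-2}\le Cu(D)$. □

The second lemma shows that the weights cannot remain flat for long. This is where caution is used.

**Lemma 4.2.** *There are constants $\ell_*$ and $C$ with the following property. Let $\ell\ge\ell_*$, $D\ge\ell^{1+a}$ and $L=D/\ell$. Suppose that the filter is cautious and $N\ge C$, or that it is regular and $N\ge C\ell^a$. If $\tau\ge k$ is a bounded stopping time with $D_n\le2D$ for $k\le n<\tau$, then*
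$$E_k(\tau-k)\le CL+CL^2E_k\sum_{n=k}^{\tau-1}\Delta_n^2 .\tag{4.5}$$

*Proof.* **Free motion spreads the cloud:** Let $\phi_y(x)=\exp(i|x-y|/\ell)$ and $T=\lceil C_1/u(\ell)\rceil$. We claim that, for suitable constants $C_1$ and $\eta>0$,
$$|K^T\phi_y(x)|\le1-4\eta\quad\text{for all }x,y\text{ and all }\ell\ge1.\tag{4.6}$$
The density proportional to $\langle w\rangle^{-d-\alpha}$ is that of $\sqrt\zeta\,\mathcal N$, where $\mathcal N$ is standard normal and $1/\zeta$ is an independent $\chi^2_\alpha$ variable. By (1.1), it is a mixture component of $q$. Setting $\zeta=0$ on the other component, we may write the increments as $\sqrt{\zeta_t}\,\mathcal N_t+W_t'$, with $\mathcal N_t$ independent of $(\zeta_t,W_t')$. Since $P(\zeta_t>x)\asymp x^{-\alpha/2}$ for $x\ge1$, we have $E[1\wedge\zeta_t/\ell^2]\ge cu(\ell)$.

For large $C_1$, Chebyshev's inequality applied to these truncated variables gives $\sum_{t\le T}\zeta_t\ge\ell^2$ with probability at least $1/2$. On that event, given all the $(\zeta_t,W_t')$, the sum of the increments has an independent summand $\ell\mathcal N$. Finally, $z\mapsto|Ee^{i|z+\mathcal N|}|$ is continuous, is everywhere less than $1$, and tends to $e^{-1/2}$ at infinity. This proves (4.6).

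**Flat weights confine the cloud to a shell:** Fix $n\ge k+T$ and let $f=\phi_{Y_{n+1}}$. We have $\hat p_n^j/p_n^j=(b/\langle\mathbb X_n^j-Y_{n+1}\rangle)^\theta$ for a number $b$, and $b\le D_n+|V_{n+1}|$ by Jensen's inequality. Since $|t^{-\theta}-1|\ge\frac12(1\wedge|t-1|)$ for $t>0$, on $\{n<\tau\}$ we have
$$1-|\pi_n^Nf|\le\pi_n^N|f-e^{ib/\ell}|\le\frac1\ell+2\Big(2+\frac b\ell\Big)\Delta_n\le CL\Delta_n+\frac{1+4|V_{n+1}|}\ell .\tag{4.7}$$
Choose $\ell_*$ so that the last term has mean at most $\eta$.

**Comparison:** Let $f_t=K^{n-t}f$ and $m_t=\pi_{t+1}^Nf_{t+1}-\hat\pi_t^Nf_t$. Each $f_t$ is bounded by $1$ and is $\ell^{-1}$-Lipschitz. By (2.1),
$$E[m_t|\mathcal G_t]=0,\qquad E[|m_t|^2|\mathcal G_t]\le2\epsilon_t+4C_0u(\ell)/N .$$
Put $M=\sum_{t=n-T}^{n-1}m_t1_{t<\tau}$. Telescoping $\pi_t^Nf_t$ and using (4.6) gives, on $\{n<\tau\}$,
$$4\eta\le1-|\pi_n^Nf|+\sum_{t=n-T}^{n-1}\Delta_t+|M| .$$
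Now use (4.7), the independence of $V_{n+1}$ from $\mathcal F_n$, and $|M|\le\eta+|M|^2/\eta$. The result is
$$2\eta P(n<\tau|\mathcal F_k)\le CL\,E_k[\Delta_n1_{n<\tau}]+C\sum_{t=n-T}^{n-1}E_k\big[(\Delta_t+\epsilon_t+u(\ell)/N)1_{t<\tau}\big].$$
Sum this over $n\ge k+T$, noting that $T\le C\ell^a\le CL$ and $Tu(\ell)\le C$. With $\mathsf t=E_k(\tau-k)$ and sums over $k\le n<\tau$, we obtain
$$\mathsf t\le CL+CL\,E_k\sum\Delta_n+CT\,E_k\sum\epsilon_n+C\mathsf t/N .$$
For a cautious filter, (2.2) gives $E_k\sum\epsilon_n\le C_0+C_0E_k\sum\Delta_n$. For a regular filter with $N/\ell^a$ large, the third term is at most $\mathsf t/4$. In both cases $\mathsf t\le CL+CL\,E_k\sum\Delta_n$. The inequality $CL\Delta_n\le\frac12+\frac12C^2L^2\Delta_n^2$ now yields (4.5). □

## 5. Recovery Times

**Theorem 5.1.** *Suppose that either*

*(A) $\alpha>1$, the filter is cautious and $\beta=2a/(1+a)$; or*

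*(B) $\alpha>2$, the filter is regular and $\beta=2$.*

*Choose $\beta<\gamma'<\gamma<\alpha\wedge\nu$, and let $\sigma_k=\inf\{n\ge k:D_n\le D_*\}$. For a suitable constant $D_*$ and all large $N$,*
$$E_k\Big[(\sigma_k-k)^{\gamma'/\beta}+\sup_{k\le n<\sigma_k}D_n^{\gamma'}\Big]\le CD_k^{\gamma'},\tag{5.1}$$
$$\sup_nP(D_n>R)\le CR^{\beta-\gamma'}\qquad(R\ge1).\tag{5.2}$$

*Proof.* **One band:** Let $D>D_*$. In case (A), take $\ell=D^{1/(1+a)}$. In case (B), take $\ell$ to be a large constant. In both cases, $L=D/\ell$ satisfies $L^2\le D^\beta$. By (3.1), we can make $\omega=u(D)L^2$ as small as we wish, uniformly in $D>D_*$, by the choice of $D_*$ and, in case (B), of $\ell$.

Suppose that $D_k\in(D/2,2D)$, and let $\tau$ be the next exit time of $D_n$ from this band. For $m\ge k$, put $Q=E_k\sum_{k\le n<\tau\wedge m}\Delta_n^2$. Lemmas 4.1 and 4.2 give
$$0\le E_kD_{\tau\wedge m}^\gamma\le D_k^\gamma+D^\gamma\big(-cQ+C\omega(1+Q)\big).$$
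For small $\omega$, it follows that $Q\le C$. Letting $m\to\infty$ here and in (4.5), we obtain
$$E_k(\tau-k)\le CD^\beta,\qquad E_kD_\tau^\gamma\le D_k^\gamma+C\omega D^\gamma .\tag{5.3}$$
The first bound holds from every time before the exit. Repeated use of Markov's inequality therefore gives $(\tau-k)/D^\beta$ an exponential tail. With $p=\gamma'/\beta>1$,
$$E_k(\tau-k)^p\le CD^{\gamma'}.\tag{5.4}$$
By strict concavity, there is $c_1>0$, depending only on $\gamma$ and $\gamma'$, such that
$$t^{\gamma'/\gamma}\le1+\tfrac{\gamma'}\gamma(t-1)-c_1\quad\text{for }t\ge0,\ t\notin(2^{-\gamma},2^\gamma).$$
Take $D=D_k$ and $t=(D_\tau/D_k)^\gamma$. For small $\omega$, (5.3) gives
$$E_kD_\tau^{\gamma'}\le(1-c_1/2)D_k^{\gamma'}.\tag{5.5}$$

**Successive bands:** Let $\tau_0=k$, and let $\tau_{j+1}$ be the first exit after $\tau_j$ from $(D_{\tau_j}/2,2D_{\tau_j})$. Stop at the first index $j_*$ with $D_{\tau_{j_*}}\le D_*$. By (5.5),
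$$E_k\big[D_{\tau_j}^{\gamma'}1_{j<j_*}\big]\le(1-c_1/2)^jD_k^{\gamma'}.$$
Since $\sigma_k\le\tau_{j_*}$, Minkowski's inequality and (5.4) bound the first term of (5.1). The second term is at most $2^{\gamma'}\sum_{j<j_*}D_{\tau_j}^{\gamma'}$. This proves (5.1).

**Fixed times:** Let $R>D_*$. On $\{D_n>R\}$, there is $k\le n$ such that $\sigma_k>n$ and either $k=0$ or $D_{k-1}\le D_*$. The moment assumption on $X_0$ gives $ED_0^{\gamma'}\le C$, and Lemma 4.1 gives $E[D_k^{\gamma'}1_{D_{k-1}\le D_*}]\le C$. Applying (5.1) for each $k$,
$$P(D_n>R)\le C\sum_{j\ge1}\big(j^{-p}\wedge R^{-\gamma'}\big)\le CR^{\beta-\gamma'}.\qquad\square$$

*Proof of Theorem 3.2(a) and (b).* The proof of (5.1) does not use the initial law, so (a) follows from it by Jensen's inequality.

For (b), take $\ell=D^{1/(1+a)}$ and put
$$B_n=(\min_jp_n^j)^{-1}\ge N_n,\qquad S_n=-\ell\log\pi_n^N\big(e^{-\langle\cdot-X_n\rangle/\ell}\big)\in[1,D_n].$$
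We bound the decrease of $S_n$ in each part of a step.

Weighting multiplies each weight by at most $1+B_n\Delta_n$, so it lowers $S_n$ by at most $\ell B_n\Delta_n$. Resampling does not lower its mean, by Jensen's inequality.

In the evolution, the position $z_j$ of a particle relative to the signal changes by a copy $\Xi_j$ of $\Xi$. By convexity, $\langle z_j+\Xi_j\rangle\ge\langle z_j\rangle-\ell y_j$, where $y_j=-\nabla\langle z_j\rangle\cdot\Xi_j/\ell$ is centered. The decrease is thus at most $\ell\log\sum_j\tilde p_je^{y_j}$, for probabilities $\tilde p_j$ that do not depend on the increments. Hoeffding's lemma and the trivial bound give
$$\log\sum_j\tilde p_je^{y_j}\le\sum_j\tilde p_jy_j+2\max_j(y_j^2\wedge|y_j|).$$
Since $\alpha>1$, the mean decrease from evolution is at most $C\ell u(\ell)E_nN_{n+1}\le C_N\ell^2/D$.

Let $H_n=D_n-2S_n\ge-D_n$ and $\tau=\inf\{n:D_n\le D/4\}$. We may assume that $E\tau<\infty$. On $\{n<\tau\}$ we have $D_nu(D_n)\le C\ell^2/D$. Taking $\gamma$th roots in (4.1) and using Jensen's inequality, we find there that
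$$E_nH_{n+1}-H_n\le E_n\big[2\ell B_n\Delta_n-cD\Delta_n^2\big]+C_N\ell^2/D\le C_NB_n^2\ell^2/D .$$
The filter is balanced and $H_0\le-D$, so
$$-ED_{\tau\wedge m}\le EH_{\tau\wedge m}\le-D+C_N(1+E\tau)\ell^2/D .$$
Because $\gamma<a$, (4.1) also gives $ED_{\tau\wedge m}^\gamma\le D_0^\gamma+CE\tau$. By uniform integrability, $ED_{\tau\wedge m}\to ED_\tau\le D/4$. Hence $1+E\tau\ge c_ND^2/\ell^2=c_ND^\beta$. Finally, $\mathcal T(D)\ge E\tau$ for $D\ge4D_*$. □

## 6. Loss of the Signal

In this section $\alpha>0$ is arbitrary and $N$ is fixed.

**Lemma 6.1.** *The diameters of the bootstrap cloud at times $0,1,2,\dots$ form a tight family. Suppose that, at time $k$, the diameter is at most $R$ and every particle is at distance at least $D\ge1$ from $X_k$. Then*
$$P\Big(\pi_n^N(|\cdot-X_n|\le D/2)\ge\tfrac12\text{ for some }k\le n\le k+j\,\Big|\,\mathcal F_k\Big)\le C_{N,R}\,j\,u(D).\tag{6.1}$$

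*Proof.* **Diameter:** Let $\delta_n=1\wedge\max_{i,j}|\mathbb X_n^i-\mathbb X_n^j|/D$. Whatever the weights, all $N$ draws choose the same parent with probability $\sum_i(\hat p_n^i)^N\ge N^{1-N}$. Resampling never increases the diameter, and evolution increases it by at most the sum of the $N$ increment lengths. In conditional $L^2$ norm, therefore,
$$\|\delta_{n+1}\|_2\le(1-N^{1-N})^{1/2}\|\delta_n\|_2+N\sqrt{u(D)} .$$
It follows that
$$E_k\delta_n^2\le2\delta_k^2+C_Nu(D)\qquad(n\ge k).\tag{6.2}$$
Taking $k=0$ and $D\to\infty$ gives tightness.

**Motion:** Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|z|\le1/2\}$ and $0$ on $\{|z|\ge1\}$. Let $M_n=\pi_n^N\chi((\cdot-X_n)/D)$. Resampling preserves its mean. By Taylor's formula and symmetry, evolution of the particles and the signal changes its mean by at most $Cu(D)$.

Weighting changes $M_n$ by at most $C\delta_n\Delta_n$. This is at most $C\delta_n^2$ if $\delta_n>1/8$, and there is no change if all particles are within $D/2$ of $X_n$. In the remaining case, all particles are at distance at least $3D/8$ from $X_n$. If also $|V_{n+1}|\le D/8$, their log-likelihoods differ by at most $4\theta\delta_n$, so $\Delta_n\le C\delta_n$. Since $P(|V_{n+1}|>D/8)\le Cu(D)$, we conclude that
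$$E_nM_{n+1}\le M_n+C\delta_n^2+Cu(D).$$
Now $M_k=0$ and $\delta_k^2\le CR^2u(D)$. Stopping when $M_n\ge1/2$ and using (6.2) gives (6.1). □

*Proof of Theorem 3.2(c).* If $D\ge4D_*$ and $D_n\le D_*$, then at least half of the mass of $\pi_n^N$ is within $D/2$ of $X_n$. By (6.1), this takes more than $c_N/u(D)$ steps with probability at least $1/2$. □

The next lemma is the usual last-exit argument of renewal theory.

**Lemma 6.2.** *Let $A_k\in\mathcal F_k$. Suppose that $P(A_{k+1}^c\cap\dots\cap A_{k+j}^c|\mathcal F_k)\ge\lambda_j\ge0$ on $A_k$ for all $k\ge0$ and $j\ge1$, where $\sum_j\lambda_j=\infty$. Then $n^{-1}\sum_{k<n}P(A_k)\to0$.*

*Proof.* Splitting according to the last occurrence up to time $m$ gives $\sum_{k<m}P(A_k)\lambda_{m-k}\le1$. Summing over $m\le2n$ gives $\sum_{k<n}P(A_k)\sum_{j\le n}\lambda_j\le2n$. □

*Proof of Theorem 3.1(b) and (c).* Fix $R$ and let $D$ be large.

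For (b), let $A_k$ be the event that *all* particles are within $R$ of $X_k$. On $A_k$, with conditional probability at least $c_ND^{-\alpha}$, all the next particle increments have length at most $1$ while $|W_{k+1}|>2D$. Lemma 6.1 then applies at time $k+1$, with diameter at most $2R+2$. So the probability that some $A_n$ occurs within $j$ further steps is at most
$$C_{N,R}\,j\,u(D)\le C_{N,R}\,jD^{-\alpha}\log D .$$

For (c), suppose that $\hat E_nN_{n+1}\le\bar N$, and let $A_k$ be the event that *some* particle is within $R$ of $X_k$. Given $\mathcal F_k$, we have $N_{k+1}\le2\bar N$ with probability at least $1/2$. The balls of radius $2D$ around these particles then cover at most half of the ball of radius $8\bar ND$ around $X_k$. Since $W_{k+1}$ is independent of these particles, with probability at least $c_{\bar N}D^{-\alpha}$ the signal lands farther than $2D$ from all of them. For some $A_n$ to occur within $j$ further steps, the increments of the signal and of all particles during those steps must have total length at least $D$. This has probability at most
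$$j(\bar N+1)E[1\wedge|W_1|/D]\le C_{\bar N}\,jD^{-\alpha}\log D .$$

In both cases take $D=(Mj\log j)^{1/\alpha}$, where $M$ is so large that the return probability is at most $1/2$ for all large $j$. Lemma 6.2 applies, with $\lambda_j$ a constant multiple of $1/(j\log j)$ for large $j$ and zero otherwise. This proves (c). It also proves (b), because $R$ is arbitrary and the bootstrap diameters are tight. □

## 7. Uniform Convergence

We combine (5.2) with the telescoping decomposition of [6]. For $k\le n$, let
$$Q_{k,n}f(x)=\mathbf E_x\Big[f(x_n)\prod_{j=k}^{n-1}g(Y_{j+1}-x_j)\Big],\qquad\Phi_{k,n}(\mu)f=\frac{\mu(Q_{k,n}f)}{\mu(Q_{k,n}1)},$$
where $\mathbf E_x$ integrates over a $K$-chain with $x_k=x$. Suppressing $k$ and $n$, write
$$\Lambda(x)=\frac{Q_{k,n}1(x)}{Q_{k,n}1(X_k)},\qquad\psi_x=\Phi_{k,n}(\delta_x),\qquad b=\theta+d+\alpha .$$
The norm $\|\cdot\|$ is total variation. The following lemma is proved in Appendix 2.

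**Lemma 7.1.** *For all $x$ and all $k\le n$,*
$$c\langle x-X_k\rangle^{-b}\le\Lambda(x)\le C\langle x-X_k\rangle^b,\qquad E_k\Lambda(x)=1,$$
$$E_k\big[\Lambda(x)\|\psi_x-\psi_{X_k}\|\big]\le C\langle x-X_k\rangle^be^{-c(n-k)} .$$

*Proof of Theorem 3.1(a).* **Set up:** It suffices to treat large $N$. Let $\bar\pi_0=\pi_0$ and $\bar\pi_k=\hat\pi_{k-1}^NK$, so that $\bar\pi_k=E[\pi_k^N|\mathcal G_{k-1}]$. Then
$$\pi_n^Nf-\pi_nf=\sum_{k=0}^nT_k,\qquad T_k=\Phi_{k,n}(\pi_k^N)f-\Phi_{k,n}(\bar\pi_k)f .$$
Let $I_R=\{x:\langle x-X_k\rangle\le R\}$, and let $\mu$ be $\pi_k^N$ or $\bar\pi_k$. Both are $\mathcal F_k$-measurable. Since $\pi_k^N(I_R^c)\le1\wedge(D_k/R)^\gamma$, (5.2) provides $\kappa\in(0,1]$ with
$$E\mu(I_R^c)\le CR^{-\kappa}.\tag{7.1}$$
Lemma 7.1 gives $\mu(\Lambda)\ge cR^{-b}\mu(I_R)$, so
$$P(\mu(\Lambda)<t)\le Ct^{\kappa/b}\qquad(t>0).\tag{7.2}$$
Consequently, every random variable $A\ge0$ satisfies
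$$E\big[1\wedge A/\mu(\Lambda)\big]\le\inf_{t>0}\big(EA/t+Ct^{\kappa/b}\big)\le C(EA)^{\kappa/(b+\kappa)}.\tag{7.3}$$

**Old errors are forgotten:** We have $\|\Phi_{k,n}(\mu)-\psi_{X_k}\|\le A/\mu(\Lambda)$, where $A=\int\Lambda(x)\|\psi_x-\psi_{X_k}\|\,\mu(dx)$. By Lemma 7.1 and (7.1),
$$EA\le CR^be^{-c(n-k)}+CR^{-\kappa}.$$
Optimizing over $R$ and applying (7.3) for both choices of $\mu$ gives $E|T_k|\le Ce^{-c(n-k)}$.

**Each error is small:** Put $F(x)=\Lambda(x)\big(\psi_xf-\Phi_{k,n}(\bar\pi_k)f\big)$. This function is $\mathcal G_{k-1}$-measurable, and
$$|F|\le\Lambda,\qquad\bar\pi_kF=0,\qquad T_k=\pi_k^NF/\pi_k^N(\Lambda).$$
By (2.1) and the independence of the increments, $E[(\pi_k^N\varphi-\bar\pi_k\varphi)^2|\mathcal G_{k-1}]\le C\sup|\varphi|^2/N$ for bounded $\varphi$. Take $\varphi=F1_{I_R}$, and use $E_k\Lambda=1$ on $I_R^c$. This gives
$$E|\pi_k^NF|\le CR^bN^{-1/2}+CR^{-\kappa}.$$
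Optimizing over $R$ and applying (7.3) gives $E|T_k|\le CN^{-c}$.

**Conclusion:** The geometric mean of the two bounds is $CN^{-c/2}e^{-c(n-k)/2}$. Summing over $k$ completes the proof. □

*Proof of Corollary 3.1.* Suppose that the filter loses the signal. For $k\ge1$, the test function $1_{|x-Y_k|\le R}$ gives
$$\mathcal E_k^N\ge1-2P(|W_1-V_1|>R)-P\big(\min_j|\mathbb X_k^j-X_k|\le2R\big).$$
Average over $k$, and then let $R\to\infty$.

Every factor of $\mathcal L_n^N$ is at most $g(0)$. The $k$th factor is at most $g(0)R^{-\theta}$ if $|V_{k+1}|\le R$ and no particle is within $2R$ of $X_k$. For each large $R$, this happens at more than half of the times $k<n$, with probability tending to one. Hence $n^{-1}\log\mathcal L_n^N\to-\infty$ in probability.

Now assume the conditions of Theorem 3.1(a), and let $x,x'$ be the $k$th factors of $\mathcal L_n^N$ and $\mathcal L_n$. Then $E|x-x'|\le CN^{-\delta}$. The exact filter also satisfies (7.1), because $E\pi_k|\cdot-X_k|\le2E|X_k-Y_k|\le C$, with $Y_0=0$. Both factors have the form $g(V_{k+1})\mu(\Lambda)$, with horizon $k+1$ in $\Lambda$. By (7.2), they have uniformly bounded negative moments of some small order. For a small $t>0$, apply the Cauchy–Schwarz inequality to
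$$|\log x-\log x'|\le t^{-1}|x-x'|^t(x\wedge x')^{-t},$$
and sum over $k$. □

## 8. Appendix 1: Proof of Proposition 2.1

Fix $n$ and condition on $(\mathcal F_n,Y_{n+1})$. Let $O$ be the set of outside particles, and let $\mathsf E$ denote expectation when the guard is omitted. Let $\xi_i$ be the number of copies of particle $i$ if $i\in O$, and let $\xi_i=w_i$ otherwise. Put $Z=N^{-1}\sum_i\xi_i$. Under $\mathsf E$, the $\xi_i$ are independent with means $w_i$, and
$$\mathsf EZ=1,\qquad v:=\mathsf E(Z-1)^2\le\hat p_n(O)/N\le1/N .$$
The guard multiplies their joint law by $\sum_i\hat p_n^i\xi_i/w_i=Z$. In other words, $\hat E_n[\,\cdot\,]=\mathsf E[Z\,\cdot\,]$.

**Regular and balanced:** Since $Z\check\pi_n^Nf=N^{-1}\sum_i\xi_if(\mathbb X_n^i)$, the filter is unbiased. The new weights lie in $[1/(rNZ),\,r/(NZ)]$, and $\mathsf EZ^3\le1+3v+v/N\le5$. Hence
$$\hat E_n\sum_j(p_{n+1}^j)^2\le r/N,\qquad\hat E_n(\min_jp_{n+1}^j)^{-2}\le5r^2N^2 .$$
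For $|f|\le1$, we have $\check\pi_n^Nf-\hat\pi_n^Nf=U/Z$, where
$$U=N^{-1}\sum_i(\xi_i-w_i)\big(f(\mathbb X_n^i)-\hat\pi_n^Nf\big).$$
Also $|U/Z|\le2$. Splitting at $Z=1/2$ gives
$$\hat E_n(U/Z)^2\le2\mathsf EU^2+2\mathsf E1_{Z<1/2}\le16v .$$
So (2.1) holds with $\epsilon_n=16v$.

**Cautious, $r>1$:** Choose a smooth $h:[0,\infty]\to[0,1]$ with $h(1)=0$ and $h=1$ outside $(1/r,r)$. Put $\Theta_n=\sum_jp_n^jh(Np_n^j)$. Since $w\mapsto wh(w)$ is Lipschitz,
$$\sum_i\hat p_n^ih(w_i)\le\Theta_n+C_r\Delta_n .$$
The functions $z\mapsto h(w/z)$, for $1/r<w<r$, and $z\mapsto zh(1/z)$ have uniformly bounded second derivatives. Expanding at $z=1$,
$$\begin{aligned}\hat E_n\Theta_{n+1}&\le\sum_{i\notin O}\hat p_n^i\,\mathsf Eh(w_i/Z)+\mathsf E[Zh(1/Z)]\\&\le\sum_{i\notin O}\hat p_n^ih(w_i)+C_rv\;\le\;\Theta_n+C_r\Delta_n-\hat p_n(O)+C_rv .\end{aligned}$$
As $v\le\hat p_n(O)/N$, this gives (2.2) for $N\ge C_r+16$.

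**Cautious, $r=1$:** Here $p_n^j=1/N_n$. Let $m=|N_n-N|$ and $y_n=m/N$. The variance of $\xi_i$ is at most $|w_i-1|$, so $v\le(y_n+\Delta_n)/N$.

First suppose that every $w_i$ equals $N/N_n$. Then $\mathsf E|\sum_i\xi_i-N|\le3m/4$. For $m=0$ and $m\ge2$, this follows from the bound $\sqrt m$ given by the variance. For $m=1$, the expectation is $E|\mathrm{Bin}(N_n,1/N_n)-1|\le2/e$.

For general $w_i$, write $\xi_i=\lfloor w_i+U_i\rfloor$ with independent uniform $U_i$. Replacing each $w_i$ by $N/N_n$ changes $Z$ by at most $\Delta_n$ in $L^1$. For $N\ge20$, therefore,
$$\hat E_ny_{n+1}=\mathsf E[Z|Z-1|]\le\mathsf E|Z-1|+v\le\tfrac45y_n+2\Delta_n .$$
The same quantity is also at most $N^{-1/2}+N^{-1}\le4/5$, and $\epsilon_n\le(1\wedge y_n)+\Delta_n$. Thus (2.2) holds with $\Theta_n=5(1\wedge y_n)$. □

## 9. Appendix 2: Proof of Lemma 7.1

We compare two conditionally independent signal paths, as in [15, 8]. The case $k=n$ is trivial, so let $k<n$. Write $\tilde E$ for expectation given $\mathcal F_k$ and $Y_{k+1},\dots,Y_n$. Then
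$$\Lambda(x)\psi_xf=\tilde E[h(X_{k+1})f(X_n)],\qquad h(x')=\frac{g(Y_{k+1}-x)\,q(x'-x)}{g(Y_{k+1}-X_k)\,q(x'-X_k)} .$$
By (1.1) and $\langle y+z\rangle\le2\langle y\rangle\langle z\rangle$, the function $h$ lies between $c\langle x-X_k\rangle^{-b}$ and $C\langle x-X_k\rangle^b$. Taking $f=1$ gives the bounds on $\Lambda$. As a function of $(Y_{k+1},\dots,Y_n)$, each $Q_{k,n}1(x)$ is a probability density, and $Q_{k,n}1(X_k)$ is the true conditional density. Hence $E_k\Lambda(x)=1$.

Let $X'$ be an independent copy of the path under $\tilde E$. For $|f|\le1$,
$$\Lambda(x)(\psi_xf-\psi_{X_k}f)=\tfrac12\tilde E\big[(h(X_{k+1})-h(X_{k+1}'))(f(X_n)-f(X_n'))\big].\tag{9.1}$$
Condition further on the unordered pairs $\{X_j,X_j'\}$, $k<j\le n$. Let $s_j=\pm1$ record which of $X_j,X_j'$ comes first in lexicographic order. In the joint density of the two paths, the likelihood factors and the first transition do not depend on these signs. The factor $q(X_{j+1}-X_j)\,q(X_{j+1}'-X_j')$ depends on them only through $s_js_{j+1}$, and its two values differ by a factor of at most $C\langle X_j-X_j'\rangle^{2(d+\alpha)}$.

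The products $s_js_{j+1}$ are therefore conditionally independent, and the conditional mean of $s_{k+1}s_n$ has modulus at most
$$\Pi=\prod_{j=k+1}^{n-1}\big(1-c\langle X_j-X_j'\rangle^{-2(d+\alpha)}\big).$$
The integrand in (9.1) is $s_{k+1}s_n$ times a function of the unordered pairs. It follows that
$$\Lambda(x)\|\psi_x-\psi_{X_k}\|\le C\langle x-X_k\rangle^b\,\tilde E\Pi .$$

Given $\mathcal F_k$, the pair $(X',Y)$ has the same law as $(X,Y)$ up to time $n$. So each of the sequences $Y_{j+1}-X_j$ and $Y_{j+1}-X_j'$, $k<j<n$, is i.i.d. with density $g$. Choose $R$ with $P(|V_1|>R)\le1/8$. By Hoeffding's inequality, outside an event of probability $Ce^{-c(n-k)}$, at most a quarter of the terms of each sequence exceed $R$ in norm. Then $|X_j-X_j'|\le2R$ for at least half of the indices. Hence $E_k\Pi\le Ce^{-c(n-k)}$. □
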